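\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace,times,fullpage}

\newcommand{\PACK}{\mathrm{PACK}}
\newcommand{\FREE}{\mathrm{FREE}}
\newcommand{\makepack}{\textsc{Make-pack}\xspace}
\newcommand{\packapprox}{\textsc{pack-Approx}\xspace}
\newcommand{\kinp}{\textsc{$k$-in-$p$-CoSchedule}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1 --}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The Price of Packs in Co-Scheduling Monotone Parallel Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A co-schedule runs $n$ independent parallel tasks on $p$ processors as a sequence of packs of at most $k$ tasks, with a barrier after each pack. We ask what the barriers cost: how large can the ratio be between the makespan of the best co-schedule and that of the best barrier-free schedule running at most $k$ tasks at a time? We consider moldable tasks whose execution time is non-increasing, and whose work is non-decreasing, in the number of processors. We prove that the worst-case ratio is exactly $1+(1-\frac1k)(2-\frac kp)$ whenever $\lceil p/k\rceil$ divides~$p$. For every other $k\le p$, it lies between this value and this value plus $6/p$, and an error of order $1/p$ does occur. In particular, the ratio is exactly $2-\frac1p$ when the pack size is unconstrained. The upper bound is achieved by an algorithm of complexity $O(np\log(np))$. We also show that, for $n\ge2$, the approximation ratio of the \packapprox algorithm of Aupy et al.\ is exactly $1+\frac{p-1}{k}$.
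\end{abstract}

\section{Introduction}

Few parallel applications can use a whole platform efficiently, so it pays to run several of them side by side. Aupy, Shantharam, Benoit, Robert and Raghavan~\cite{aupy} organize such an execution into \emph{packs}. The tasks of a pack share the processors and start together, and the next pack waits until all of them have finished. These \emph{co-schedules} are simple to deploy, and the experiments of~\cite{aupy} show that they can be much faster than running the tasks one after the other.

This paper makes the opposite comparison. The barrier at the end of a pack leaves processors idle, and an operator who adopts packs should know how much could be gained by removing the barriers. In~\cite{aupy}, the platform has $p$ processors and a pack holds at most $k$ tasks. To isolate the effect of the barriers, we keep both limits, and compare with schedules that start tasks at arbitrary times but never run more than $k$ at once. We call the worst-case ratio between the two optimal makespans the \emph{price of packs}, and denote it by $\rho(k,p)$. As in~\cite{aupy}, tasks are monotone: adding processors to a task never increases its execution time and never decreases its work.

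Our main result is that the price of packs is given by
\[
L(k,p)=1+\Bigl(1-\frac1k\Bigr)\Bigl(2-\frac kp\Bigr),
\]
in the following sense. We have $\rho(k,p)=L(k,p)$ whenever $\lceil p/k\rceil$ divides $p$. This covers every divisor $k$ of~$p$, and every $k\ge p/2$ when $p$ is even. For all other pairs, $L(k,p)\le\rho(k,p)\le L(k,p)+6/p$, and the error term cannot be replaced by $o(1/p)$. The price is therefore not monotone in the pack size. It is close to $2$ for $k=2$, rises to $3-\sqrt{8/p}+O(1/p)$ near $k=\sqrt{2p}$, and falls back to exactly $2-1/p$ for $k=p$. For $k=p$, the best earlier upper bound that we know is $2.7$.

The proof is constructive. For every $k\ge2$, it gives an algorithm of ratio at most $3-2/k$, even against the barrier-free optimum, whose running time is nearly linear in the size of the execution profiles. The same tools determine the exact ratio of \packapprox. This algorithm is shown in~\cite{aupy} to be a $3$-approximation for $k=p$, and the question is left open there for other values of $k$. For two or more tasks, its ratio is $1+(p-1)/k$. Hence it is a $(2-1/p)$-approximation for $k=p$, and it is a $3$-approximation if and only if $p\le 2k+1$.

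Section~\ref{sec.related} reviews earlier work, and Section~\ref{sec.pb} sets up the model. Section~\ref{sec.theory} proves the bounds on $\rho(k,p)$. Section~\ref{sec.heur} analyzes \packapprox, and Section~\ref{sec.conc} states what remains open.

\section{Related work}
\label{sec.related}

Packs are also known as shelves, levels or phases~\cite{dutot}. The closest earlier result is due to Decker, L\"ucking and Monien~\cite{decker}. For \emph{identical} monotone tasks, with no bound on the pack size, they show that phase-by-phase schedules come within a factor $5/4$ of the unrestricted optimum, and that this factor is tight. We have not found a tight bound for arbitrary monotone tasks, nor any study of its dependence on~$k$.

When the number of processors of each task is fixed, Coffman et al.~\cite{coffman} prove that First Fit Decreasing Height is within a factor $2.7$ of the optimal strip packing. Their weighting argument does not need contiguous processors, so it gives $\rho(p,p)\le2.7$. Turek et al.\ study shelf schedules of moldable tasks in~\cite{shelf}, and Turek, Wolf and Yu~\cite{twy} transfer guarantees from rigid to moldable tasks by trying a sequence of allotments. Sun et al.~\cite{sun} give a $(2d+1)$-approximation for pack scheduling with $d$ resource types. This ratio is $3$ for processors alone, and $5$ if the pack size is viewed as a second resource. For rigid tasks under both limits, Garey and Graham~\cite{garey} bound the ratio of list scheduling by $3-3/k$, but list schedules have no barriers.

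Without barriers, monotone tasks are well understood. Belkhale and Banerjee~\cite{belkhale} obtain a ratio of about~$2$, and Mouni\'e, Rapine and Trystram~\cite{mrt} obtain $3/2+\eps$. There is an approximation scheme~\cite{land}, and recent fast algorithms reach about $1.46$~\cite{ohnesorge} and $1.4353+\eps$~\cite{edler}. Several of these algorithms use shelves internally. However, they run some tasks across the boundary between two shelves and stack small tasks in the gaps, so they do not produce co-schedules.

We borrow three standard tools: dual approximation~\cite{hs}, canonical allotments together with Equation~\eqref{eq.canon} below~\cite{mrt}, and the analysis of First Fit by weights~\cite{coffman}. The new ingredients are a reduction to two widths (Section~\ref{sec.standard}) and the treatment of the tasks that are too long for this reduction (Section~\ref{sec.long}).

\section{Problem definition}
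\label{sec.pb}

There are $n$ independent tasks, numbered $1,\dots,n$, and $p$ identical processors. A task runs without interruption on a number of processors chosen by the scheduler, which we call its \emph{width}. The width of a set of tasks is the sum of their widths.

\head{Speedup profiles}
Task $i$ takes time $t_{i,j}>0$ at width $j$, and its \emph{work} is then $j\,t_{i,j}$. Throughout the paper, profiles are monotone:
\begin{equation}
t_{i,j+1}\le t_{i,j}\quad\text{and}\quad j\,t_{i,j}\le (j+1)\,t_{i,j+1}\qquad(1\le j<p).
\label{eq.mono}
\end{equation}
A task is \emph{sequential} if $t_{i,j}$ does not depend on $j$.

\head{Co-schedules and free schedules}
A \emph{pack} is a set of at most $k$ tasks, with widths that sum to at most $p$. Its cost is the largest execution time among its tasks. A \emph{co-schedule} is a partition of the tasks into packs, and its cost is the total cost of its packs. The minimum cost is denoted by $\PACK_k$, and finding it is the \kinp problem of~\cite{aupy}. A \emph{free schedule} gives each task a width and a starting time, so that at any time at most $k$ tasks are running, on at most $p$ processors in total. The minimum makespan of a free schedule is denoted by $\FREE_k$. Clearly $\FREE_p\le\FREE_k\le\PACK_k$.

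\head{Price of packs}
We let $\rho(k,p)$ be the supremum of $\PACK_k/\FREE_k$ over all instances with $p$ processors. Since $\rho(1,p)=1=L(1,p)$, we assume from now on that $2\le k\le p$. We write $L=L(k,p)$ and
\[
d=p-k+1,\qquad \eps=\frac1k-\frac1p,\qquad \theta=1-\frac kp=k\eps,\qquad
B=\frac{k-1}{k}+\frac dp=1+(k-1)\eps .
\]
With these notations,
\begin{equation}
L=1-\frac1k+B=1+\Bigl(1-\frac1k\Bigr)(1+\theta).
\label{eq.L}
\end{equation}

\head{Canonical widths}
Suppose that $t_{i,p}\le1$ for all $i$. The \emph{canonical width} of task $i$ is $\gamma_i=\min\{j: t_{i,j}\le1\}$. We write $\tau_i=t_{i,\gamma_i}$, $w_i=\gamma_i\tau_i$ and $W=\sum_i w_i$. If $\gamma_i\ge2$, then $w_i\ge(\gamma_i-1)\,t_{i,\gamma_i-1}>\gamma_i-1$. Hence every task satisfies
\begin{equation}
w_i>\gamma_i-1,\qquad\text{that is,}\qquad \tau_i>1-\frac1{\gamma_i}.
\label{eq.canon}
\end{equation}
An instance is \emph{normalized} if $t_{i,p}\le1$ for all $i$ and $W\le p$. An instance with $\FREE_p\le1$ is normalized, because a schedule of makespan at most $1$ gives each task $i$ a width of at least $\gamma_i$, and has total work at most~$p$.

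\section{Theoretical results}
\label{sec.theory}

\begin{theorem}
\label{thm.main}
Let $2\le k\le p$ and $g=\min\bigl(p\bmod k,\ p\bmod\lceil p/k\rceil\bigr)$. For monotone tasks,
\[
L\ \le\ \rho(k,p)\ \le\ L+\frac{\min(g,6)}{p}.
\]
Moreover, a co-schedule of cost at most $\bigl(L+\min(g,6)/p\bigr)\FREE_k$ can be computed with $O(np\log(np))$ arithmetic operations.
\end{theorem}

If $\lceil p/k\rceil$ divides $p$, then $g=0$ and the two bounds coincide. Since $L=3-\frac2k-\frac{k-1}p$ and $g\le k-1$, the upper bound never exceeds $3-2/k$. Minimizing $2/k+k/p$ gives $\max_k\rho(k,p)=3-\sqrt{8/p}+O(1/p)$.

Section~\ref{sec.lower} proves the lower bound. For the upper bound, Section~\ref{sec.greedy} analyzes greedy packing, and Section~\ref{sec.standard} restricts the tasks to two widths that pack well together. This restriction may make a few tasks very long, and Section~\ref{sec.long} deals with them. Section~\ref{sec.approx} assembles the algorithm.

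\subsection{Lower bound}
\label{sec.lower}

A free schedule can overlap three kinds of load: one long task, many narrow tasks that use up the limit $k$, and many wide tasks that use up the processors. If their time scales are far apart, a co-schedule pays for each kind separately.

\begin{theorem}
\label{thm.lower}
Let $\mu$ be the largest product $jh\le p$ with integers $1\le j\le d$ and $1\le h\le k$. Then $\rho(k,p)\ge 2-\frac2k+\frac d\mu\ge L$.
\end{theorem}

\begin{proof}
Let $N$ be large. Take one sequential task of length $1$, $(k-2)N$ sequential tasks of length $1/N$, and $N^2$ \emph{wide} tasks with $t_{i,j}=d/(N^2\min(j,d))$. These profiles are monotone. A free schedule of makespan $1$ runs the long task on one processor, the other sequential tasks on $k-2$ processors, and the wide tasks one at a time on the remaining $d$ processors.

Now consider any co-schedule. The pack of the long task costs at least $1$. The other packs that contain a sequential task number at least $(k-2)N/k-1$, and each costs at least $1/N$. At most $kN$ packs contain a sequential task, so at least $N^2-k^2N$ wide tasks lie in packs made of wide tasks only. Consider such a pack with $h$ tasks, and let $j$ be the minimum of $d$ and of their widths. Then $jh\le\mu$, so the pack costs $d/(N^2j)\ge hd/(N^2\mu)$. Therefore
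\[
\PACK_k\ge 1+\frac{k-2}k-\frac1N+\Bigl(1-\frac{k^2}N\Bigr)\frac d\mu .
\]
Letting $N\to\infty$ gives the first inequality, and $\mu\le p$ gives the second.
\end{proof}

For $k=2$ and odd $p$, we have $\mu=d=p-1$, so $\rho(2,p)\ge2=L+1/p$. The error term of Theorem~\ref{thm.main} therefore has the right order.

\subsection{Filling packs greedily}
\label{sec.greedy}

Suppose that each task $i$ has been given a width, and a \emph{duration} $\delta_i$ that is at least its execution time at this width. The procedure \makepack of~\cite{aupy} takes the tasks by non-increasing duration. It puts each of them into the first pack that has fewer than $k$ tasks and enough unused processors, and it opens a new pack if there is none.

For the analysis, we also give each task a \emph{rate} $\alpha_i\ge1/k$. The rate of a set of tasks is the sum of their rates, and a pack is \emph{light} if its current rate is less than $1$. A light pack has had fewer than $k$ tasks since it was opened, so it can only have rejected a task for lack of processors. In particular,
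\begin{equation}
\text{two packs that are light at the same time have total width at least $p+1$.}
\label{eq.two}
\end{equation}

\begin{lemma}
\label{lem.level}
Let $1-1/k\le\beta\le1$, and let all durations be at most $h$. Suppose that, throughout the execution of \makepack, at most two packs are light, and any two light packs have total rate at least $2-\beta$. Then the cost of the co-schedule is at most $\beta h+\sum_i\alpha_i\delta_i$.
\end{lemma}

\begin{proof}
A single light pack has rate at least $1/k\ge1-\beta$. So, whether there are zero, one or two light packs, the number of packs is at most $\beta$ plus the rate of the tasks inserted so far. Let $N(t)$ be the number of packs once all tasks with $\delta_i>t$ have been inserted. The cost is at most
\[
\int_0^h N(t)\,dt\le\int_0^h\Bigl(\beta+\sum_{i:\,\delta_i>t}\alpha_i\Bigr)dt=\beta h+\sum_i\alpha_i\delta_i.\qedhere
\]
\end{proof}

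\begin{lemma}
\label{lem.three}
Run \makepack on a normalized instance, with widths $\gamma_i$, durations $\tau_i$, and rates $\alpha_i\ge\max(1/k,\gamma_i/p)$. Then at most two packs are light at any time.
\end{lemma}

\begin{proof}
Suppose that three packs are light, and let $v$ be the width of the task that opened the last of them. The other two rejected this task, so each had width at least $p-v+1$ at that time. A light pack has width less than $p$, hence $v\ge2$. By Equation~\eqref{eq.canon}, this task has duration greater than $1-1/v$, and so do all earlier tasks. Therefore
\[
W>\Bigl(1-\frac1v\Bigr)\bigl(2(p-v+1)+v\bigr)=p+\frac{(v-2)(p+1-v)}{v}\ge p,
\]
a contradiction.
\end{proof}

\subsection{Standard widths}
\label{sec.standard}

We now choose a width $r$ close to $p/k$ that leaves few processors unused. Let $r=\lceil p/k\rceil$ if $p\bmod\lceil p/k\rceil\le p\bmod k$, and let $r=\lfloor p/k\rfloor$ otherwise. Put $m=\lfloor p/r\rfloor$ and $P=rm$. We claim that
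\begin{equation}
P=p-g,\qquad \max\bigl(k,\,d,\,k(r-1)\bigr)\le P\le kr,\qquad g<\min(k,r).
\label{eq.P}
\end{equation}
In the first case, $g=p\bmod r$ and $k\lfloor p/k\rfloor\le P\le p\le kr$. In the second case, $k$ does not divide $p$, and $g=p\bmod k<p\bmod(r+1)\le r$. Then $p=kr+g$ with $g<r$, so $m=k$ and $P=kr$. In both cases $g=p\bmod r$ and $P\ge k\lfloor p/k\rfloor$, and the claim follows. Note that $m\le k$.

Define the \emph{charge} of a width by $c(1)=1/k$, and $c(q)=\max(q,r)/P$ for $q\ge2$. By Equation~\eqref{eq.P},
\begin{equation}
c(q)\le\frac rP\le\frac1k+\frac1P\quad\text{for }q\le r,
\qquad\qquad
c(q)\le\frac1k+\frac{q-1}P\le\frac qk\quad\text{for all }q.
\label{eq.c}
\end{equation}
A \emph{configuration} is a list of at most $k$ widths whose sum is at most $p$. The widths of the tasks that run at a given time in a free schedule form a configuration.

\begin{lemma}
\label{lem.config}
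The total charge of a configuration is at most $B+g/p$.
\end{lemma}

\begin{proof}
We prove the bound $\frac{k-1}k+\frac dP$, which equals $B+\frac{dg}{pP}\le B+\frac gp$. Suppose first that some width $q$ is at least $\max(r,2)$. Its charge is $q/P$, and any other width $q'$ has charge at most $q'/P+(1/k-1/P)$. The total is at most $p/P+(k-1)(1/k-1/P)$, as required. If all widths equal $1$, the total is at most $1\le B$. In the remaining case, $r\ge3$ and all widths are less than $r$, so the total is at most $kr/P$. Here $kr\le p+k-1=d+2(k-1)$ and $P\ge 2k$, which gives the bound.
\end{proof}

Each task $i$ of a normalized instance now receives a \emph{standard} width, duration $s_i$ and rate $a_i$:
\begin{itemize}
\item if $\gamma_i=1$ and $t_{i,1}/k\le t_{i,r}/m$, its width is $1$, with $s_i=t_{i,1}$ and $a_i=1/k$;
\item otherwise its width is $r$, with $s_i=t_{i,r}$ and $a_i=1/m$.
\end{itemize}
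Thus $a_is_i\le r\,t_{i,r}/P$ for every task, and $a_is_i\le t_{i,1}/k$ if $\gamma_i=1$. Equations~\eqref{eq.mono} and~\eqref{eq.c} then give
\begin{equation}
a_is_i\le c(q)\,t_{i,q}\quad\text{for all }q\ge\gamma_i,\qquad\text{and in particular}\qquad a_is_i\le \frac{w_i}k .
\label{eq.as}
\end{equation}
Also, $s_i\le\tau_i\le1$ if $\gamma_i\le r$, whereas $s_i>1$ if $\gamma_i>r$.

\begin{lemma}
\label{lem.stream}
Let $Y$ be a set of tasks whose standard durations are at most $x$. With standard widths, \makepack schedules $Y$ at cost at most $(1-1/k)\,x+\sum_{i\in Y}a_is_i$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem.level} with the standard rates and $\beta=1-1/k$. The rate of each task is at least its width divided by $p$, so a light pack has room for a task of width $1$. A light pack whose tasks all have width $r$ holds at most $m-1$ tasks, so it has room for any task.

Suppose that two packs are light. The later one contains no task of width $1$, since the earlier one would have accepted that task. Hence the later one has always had room for any task, and it is the last pack opened. This shows that at most two packs are light. The earlier one has rejected a task, so it contains a task of width $1$. By~\eqref{eq.two}, the other tasks of the two packs have total width at least $p$. The total rate is thus at least $1/k+1$.
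\end{proof}

\subsection{Scheduling the longest tasks}
\label{sec.long}

If $\FREE_k\le1$ and all $s_i\le1$, then Lemmas~\ref{lem.config} and~\ref{lem.stream} and Equation~\eqref{eq.as} already give a cost of at most $L+g/p$. Tasks with $s_i>1$ need more than $r$ processors. We try to find these processors within the first pack. When this fails, a few tasks must hold a large part of the work, and that yields another bound.

\begin{theorem}
\label{thm.core}
For a normalized instance, let $\Omega=\sum_i a_i\min(s_i,1)$. One can construct a co-schedule of cost at most
\[
\max\Bigl(1-\frac1k+\Omega,\ \ L+\frac{\min(g,1)}p-\frac{p-W}k\Bigr).
\]
\end{theorem}

\begin{proof}
If all $s_i\le1$, this follows from Lemma~\ref{lem.stream}, so assume otherwise. Sort the tasks by non-increasing $s_i$. Let $X$ be the shortest prefix whose standard rate is at least $1$, or the set of all tasks if there is no such prefix. Then $|X|\le k$. Let $Y$ be the set of the other tasks, and let $x$ be the largest $s_i$ in $Y$, with $x=0$ if $Y$ is empty.

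A task with $s_i>1$ has $\gamma_i>r$, hence $w_i>r$. There are at most $m$ such tasks, and each has rate $1/m$. So they all belong to $X$, and $x\le1$.

\head{Case 1: $\sum_{i\in X}\gamma_i\le p$}
Run $X$ as one pack with canonical widths, at cost at most $1$, and apply Lemma~\ref{lem.stream} to $Y$. In $X$, the first task has $\min(s_i,1)=1$ and rate at least $1/k$, and every task has $\min(s_i,1)\ge x$. Moreover, $X$ has rate at least $1$ unless $x=0$. Hence $\sum_{i\in X}a_i\min(s_i,1)\ge\frac1k+(1-\frac1k)x$, and the total cost is at most $1-1/k+\Omega$.

\medskip
From now on, assume that $\sum_{i\in X}\gamma_i\ge p+1$. Writing $W_X=\sum_{i\in X}w_i$, we have
\begin{equation}
W_X>\sum_{i\in X}(\gamma_i-1)\ge d.
\label{eq.heavy}
\end{equation}

\head{Case 2: $p\ge2k-1$ and $x\le\theta$}
We run $X$ as one longer pack. Let $H=W_X/d>1$, and give each task $i\in X$ the width $\lceil w_i/H\rceil\le\gamma_i$. By Equation~\eqref{eq.mono}, its execution time is at most $H$. These widths sum to less than $d+k=p+1$, so they define a pack. Apply Lemma~\ref{lem.stream} and Equation~\eqref{eq.as} to $Y$. Since $d\ge k$ and $W_X\ge d$, the total cost is at most
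\[
\frac{W_X}d+\frac{W-W_X}k+\Bigl(1-\frac1k\Bigr)\theta
\ \le\ 1+\frac{W-d}k+\Bigl(1-\frac1k\Bigr)\theta
\ =\ L-\frac{p-W}k .
\]

\medskip
In the last two cases, $p\le2k-2$ or $x>\theta$, and all tasks will run at their canonical widths. Let
\[
Z=\{i:\ \gamma_i\ge2\text{ and }\tau_i\ge\theta\},\qquad \Delta=\sum_{i\in Z}(\gamma_i-1).
\]
Every task $i\in X$ with $\gamma_i\ge2$ belongs to $Z$. If $\gamma_i\ge p/k$, this follows from Equation~\eqref{eq.canon}. Otherwise $p>2k$ and $\gamma_i\le r$, so $\tau_i\ge s_i\ge x>\theta$. Equation~\eqref{eq.heavy} now gives $\Delta\ge d$.

Give each task a \emph{budget}: $b_i=w_i/k-\eps(\gamma_i-1)$ for $i\in Z$, and $b_i=w_i/k$ otherwise. Since $p/k-\eps d=B$,
\begin{equation}
\sum_i b_i=B-\frac{p-W}k-\eps(\Delta-d).
\label{eq.total}
\end{equation}
For $i\in Z$, the budget can be written in two ways:
\begin{equation}
b_i=\frac{\tau_i+(\gamma_i-1)(\tau_i-\theta)}k\ge\frac{\tau_i}k,
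\qquad\qquad
b_i=\frac{w_i}p+\eps(w_i-\gamma_i+1)\ge\frac{w_i}p .
\label{eq.budget}
\end{equation}
We say that $Z$ is \emph{critical} if $|Z|=k$ and $\sum_{i\in Z}\gamma_i=p+1$.

\head{Case 3: $Z$ is not critical}
Run \makepack on all tasks, with widths $\gamma_i$ and durations $\tau_i$. Use the rates $\alpha_i=\max(1/k,\gamma_i/p)$ for $i\in Z$, and $\alpha_i=\gamma_i/k$ otherwise. By Equation~\eqref{eq.budget}, $\alpha_i\tau_i\le b_i$ for all $i$. By Lemma~\ref{lem.three}, at most two packs are light at any time. Let $U$ be the union of two light packs. By~\eqref{eq.two}, its rate is at least $1+1/p$. If $\Delta\ge d+1$, we apply Lemma~\ref{lem.level} with $\beta=1-1/p=1-1/k+\eps$. Equations~\eqref{eq.L} and~\eqref{eq.total} then bound the cost by $L-(p-W)/k$.

If $\Delta=d$, the same bound follows with $\beta=1-1/k$, provided that $U$ has rate at least $1+1/k$. This holds if $|U|>k$. It also holds if $U$ contains a task $i\notin Z$, because then $\alpha_i\ge\gamma_i/p+\eps$. Otherwise $U\subseteq Z$ and $|U|\le k$, so
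\[
d=\Delta\ge\sum_{i\in U}(\gamma_i-1)\ge p+1-|U|\ge d .
\]
Equality throughout means that $U=Z$ and that $Z$ is critical, which is excluded.

\head{Case 4: $Z$ is critical}
Here $\Delta=d$. The tasks of $X\cap Z$ already contribute at least $d$ to $\Delta$, so $Z\subseteq X$, and therefore $X=Z$. All tasks of $X$ have standard rate $1/m$, so the definition of $X$ gives $(k-1)/m<1$. Hence $m=k$ and $p=kr+g$. Also $p+1\ge2k$, so $x>\theta$ and $Y$ is not empty. The first task $\ell$ of $Y$ has $s_\ell=x\le 1$, hence $\tau_\ell\ge x>\theta$. Since $\ell\notin Z$, we get $\gamma_\ell=1$.

Use the rates $\alpha_i=1/k$ for $i\in Z$, and $\alpha_i=\gamma_i/k$ otherwise. We claim that
\begin{equation}
\text{every set of rate at most $1$, other than $Z$, fits in one pack.}
\label{eq.fit}
\end{equation}
Indeed, such a set has at most $k$ tasks, of which $j<k$ belong to $Z$. These $j$ tasks have width at most $p+1-2(k-j)$, and the others have width at most $k-j$.

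We lengthen two tasks so that the greedy procedure splits $Z$. Let $u$ be a task of $Z$ with $\gamma_u>p/k$, and let $z$ be another task of $Z$. Set $\delta_u=1$, $\delta_\ell=\max(\tau_\ell,\tau_z)$, and $\delta_i=\tau_i$ for the other tasks. Run \makepack with these durations, breaking ties so that $u$ comes first and $\ell$ precedes $z$.

The tasks with $\tau_i\ge\theta$ form a prefix $V$ of this order, and they all have rate $1/k$. Cut $V$ into consecutive groups of $k$ tasks, the last group being possibly smaller. The first group differs from $Z$ because $\ell$ precedes $z$, and the other groups differ from $Z$ because they omit $u$. By~\eqref{eq.fit}, these groups are the first packs built. So at any time, at most one light pack contains a task of $V$. A light pack without such a task has width at most $k-1$. Since $2(k-1)<p+1$, there is at most one of those as well, by~\eqref{eq.two}.

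The first pack has $k$ tasks before a second one is opened, so the union of two light packs omits $u$. By~\eqref{eq.two} and~\eqref{eq.fit}, the rate of this union exceeds $1$. Being a multiple of $1/k$, it is at least $1+1/k$. Lemma~\ref{lem.level} therefore bounds the cost by $1-1/k+\sum_i\alpha_i\delta_i$.

It remains to compare this sum with the budgets, using Equation~\eqref{eq.budget}.
\begin{itemize}
\item For $i\notin\{u,z,\ell\}$, we have $\alpha_i\delta_i\le b_i$.
\item We have $\delta_\ell\le\tau_\ell+(\tau_z-\theta)$ and $\gamma_z\ge2$, so $\alpha_z\delta_z+\alpha_\ell\delta_\ell\le b_z+b_\ell$.
\item We have $b_u\ge\theta/k=1/k-1/p$. If $g=0$, then $p/k$ is an integer, so $w_u>\gamma_u-1\ge p/k$ and $b_u\ge1/k$. In both cases, $\alpha_u\delta_u=1/k\le b_u+\min(g,1)/p$.
\end{itemize}
By Equations~\eqref{eq.L} and~\eqref{eq.total}, the cost is at most $L+\min(g,1)/p-(p-W)/k$.
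\end{proof}

\subsection{Approximation algorithm}
\label{sec.approx}

The results so far give $\rho(k,p)\le L+g/p$. When $g$ is large, we improve on this by running very wide tasks in pairs. We define a modified charge $c^*\le c$ and a bound $B^*$ as follows.
\begin{itemize}
\item If $g\le6$, let $c^*=c$ and $B^*=B+g/p$.
\item If $g\ge7$, let $G=\lceil2(p-1)/3\rceil$. Put $c^*(q)=q/(p-1)$ for $q\ge G$, and $c^*(q)=c(q)$ for $q<G$. Let $B^*=B+2/(p-1)$.
\end{itemize}
When $g\ge7$, Equation~\eqref{eq.P} gives $k,r\ge g+1\ge8$ and $p\ge kg+g\ge63$. It follows that $r\le p/8+1\le G-1$. It also gives $m\ge k(1-1/r)\ge g$, so that
\begin{equation}
kg\le P\qquad\text{and}\qquad rg\le P.
\label{eq.g}
\end{equation}

\begin{lemma}
\label{lem.config2}
The total modified charge of a configuration is at most $B^*$.
\end{lemma}

\begin{proof}
For $g\le6$, this is Lemma~\ref{lem.config}. Let $g\ge7$, and call a width \emph{narrow} if it is less than $r$. We use Equations~\eqref{eq.c} and~\eqref{eq.g} in three cases.

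Suppose that at least two widths are not narrow. We have $c^*(q)\le q/P+\eps$ if $q$ is narrow, and $c^*(q)\le q/P$ otherwise. The total is at most
\[
1+\frac gP+(k-2)\eps\le1+\frac1k+(k-2)\eps=B+\frac1p.
\]

Suppose that one width $q$ is at least $G$, and all the others are narrow. Then $c^*(q)\le q/p+1/(p-1)$. A narrow width $q'$ has charge at most $1/k+\min(q'-1,1)/P\le q'/p+\eps+g/(pP)$. The total is at most
\[
1+(k-1)\eps+\frac{kg}{pP}+\frac1{p-1}\le B^*.
\]

Otherwise, all widths are less than $G$, and at most one is not narrow. The largest has charge at most $(G-1)/P$, and each of the others has charge at most $1/k+1/P$. The total is at most $(k-1)/k+A/P$, where $A=k+G-2<k-1+2p/3$. Since $k\ge8$ and $g\ge7$, we have $p\ge kg+g\ge6k+3g-6$, which implies $A+g\le d$. Hence $A\le P$ and $A/P\le(A+g)/(P+g)\le d/p$. The total is at most $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
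The lower bound is Theorem~\ref{thm.lower}. For the upper bound, call a deadline $D\ge\max_i t_{i,p}$ \emph{admissible} if
\[
\sum_i\ \min_{q:\,t_{i,q}\le D}q\,t_{i,q}\le pD
\qquad\text{and}\qquad
\sum_i\ \min_{q:\,t_{i,q}\le D}c^*(q)\,t_{i,q}\le B^*D .
\]
Take an optimal free schedule, and integrate over time the total width and the total modified charge of the running tasks. By Lemma~\ref{lem.config2}, this shows that $\FREE_k$ is admissible. The two left-hand sides are right-continuous step functions of $D$ that change only at the values $t_{i,j}$. So the least admissible deadline $D\le\FREE_k$ is found by sorting and scanning these $np$ values.

Scale time so that $D=1$. The instance is then normalized. Let $q_i\ge\gamma_i$ minimize $c^*(q)\,t_{i,q}$, and let $\omega_i$ be the minimum. We have $\sum_i\omega_i\le B^*$ and $\omega_i\le c(\gamma_i)\tau_i\le w_i/k$. If $g\le6$, Equation~\eqref{eq.as} gives $\Omega\le B+g/p$, and Theorem~\ref{thm.core} yields a cost of at most $L+g/p$.

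Now let $g\ge7$. Call task $i$ a \emph{giant} if $q_i\ge G$, and let $v_i=q_it_{i,q_i}=(p-1)\,\omega_i$ be its work. Scan the giants by non-increasing work. If the next giant has at least half the work of the current one, pair the two and remove them. Otherwise leave the current one unpaired and move on.

For a pair $\{i,i'\}$, let $H=\omega_i+\omega_{i'}$, and use the widths $\lceil v_i/H\rceil$ and $\lceil v_{i'}/H\rceil$. Their sum is at most $p$, because $(v_i+v_{i'})/H=p-1$. Each is at most $G$, because the two works are within a factor $2$. By Equation~\eqref{eq.mono}, the pair forms a pack of cost at most $H$. So the pairs cost at most $\Pi$, the sum of $\omega_i$ over the paired tasks.

Apply Theorem~\ref{thm.core} to the remaining tasks, and let $W'$ and $\Omega'$ be their values of $W$ and $\Omega$. Since $\Pi\le(W-W')/k\le(p-W')/k$, the second term of the maximum, plus $\Pi$, is at most $L+1/p$.

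For the first term, we compare the contribution of each remaining task to $\Omega'$ with $\omega_i$. A task that is not a giant contributes at most $\omega_i$, by Equation~\eqref{eq.as}. An unpaired giant contributes at most $\min(v_i,r)/P$. If $v_i>2r$, this is at most $\omega_i$, because $2P\ge p$. If $v_i\le2r$, it exceeds $\omega_i$ by at most
\[
\min(v_i,r)\Bigl(\frac1P-\frac1{p-1}\Bigr)\le\min(v_i,r)\,\frac{g}{P(p-1)} .
\]
The works of successive unpaired giants decrease by a factor greater than $2$. Hence the values $\min(v_i,r)$ with $v_i\le2r$ sum to at most $r+r+r/2+\dots=3r$. By Equation~\eqref{eq.g}, the total excess is at most $3/(p-1)$, and
\[
\Pi+1-\frac1k+\Omega'\le1-\frac1k+B^*+\frac3{p-1}=L+\frac5{p-1}\le L+\frac6p .
\]

Finding $D$ and the $q_i$ takes $O(np\log(np))$ operations. The rest consists of sorting, linear scans and one call to \makepack. This call takes $O(n\log n)$ operations if the numbers of unused processors are kept in a tournament tree, with value $0$ for the packs that hold $k$ tasks.
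\end{proof}

\section{The \packapprox heuristic}
\label{sec.heur}

The algorithm \packapprox of~\cite{aupy} starts with width $1$ for every task, and performs at most $n(p-1)$ steps. Each step calls \makepack with the current widths. The algorithm stops if the total work exceeds $p$ times the longest execution time, or if the longest task has width $p$. Otherwise it adds one processor to the longest task. It returns the best co-schedule that it has seen.

\begin{theorem}
\label{thm.packapprox}
For $2\le k\le p$ and $n\ge2$ monotone tasks, \packapprox returns a co-schedule of cost at most $\bigl(1+\frac{p-1}k\bigr)\FREE_p$. On these instances, its approximation ratio for \kinp is exactly $1+\frac{p-1}k$.
\end{theorem}

\begin{proof}
Scale time so that $\FREE_p=1$. We first show that the algorithm reaches the canonical widths, following the argument of~\cite{aupy}. Suppose that each current width is at most the canonical one, and that some are smaller. The longest task then takes time greater than $1$, so its width is below its canonical width. The total work is at most $W\le p$. Hence neither stopping rule applies, and after the step no width exceeds the canonical one. By Equation~\eqref{eq.canon}, the number of increments needed is $\sum_i(\gamma_i-1)\le p-1<n(p-1)$. So some step calls \makepack with the canonical widths.

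Analyze this call with the rates $\gamma_i/k$. By Lemma~\ref{lem.three} and~\eqref{eq.two}, at most two packs are light, and two light packs have total rate at least $(p+1)/k\ge1+1/k$. Lemma~\ref{lem.level} bounds the cost by $1-1/k+W/k\le1+(p-1)/k$. Since $\FREE_p\le\PACK_k$, this also bounds the approximation ratio.

For tightness, take perfectly parallel tasks, with $t_{i,j}=t_{i,1}/j$. One task has $t_{i,1}=1$, and $(p-1)N+1$ tasks have $t_{i,1}=1/N$. The total work is $p+1/N$, so the algorithm stops at its first step. Its cost tends to $1+(p-1)/k$ as $N\to\infty$. Running each task alone on all processors costs $1+1/(pN)$.
\end{proof}

Theorem~\ref{thm.packapprox} also settles the variant of our question in which the free schedule may run any number of tasks at once: the supremum of $\PACK_k/\FREE_p$ is exactly $1+(p-1)/k$. For the lower bound, take one sequential task of length $1$ and $(p-1)N$ sequential tasks of length $1/N$, and let $N\to\infty$.

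\section{Conclusion}
\label{sec.conc}

For monotone tasks, the barriers between packs cost a factor of $1+(1-1/k)(2-k/p)$ in the worst case. This value is exact when $\lceil p/k\rceil$ divides $p$, and correct to within $6/p$ otherwise. On the $16$-node platform of~\cite{aupy}, for example, the price is $31/16$ for $k=2$ and $k=16$, and $37/16$ for $k=4$ and $k=8$. With unconstrained packs, \packapprox already has the best guarantee that any co-scheduling algorithm can have against free schedules. With small packs, its ratio grows like $p/k$, whereas the ratio of the algorithm of Section~\ref{sec.approx} is at most $3-2/k$.

We have not determined the exact value of $\rho(k,p)$ for all pairs in which $\lceil p/k\rceil$ does not divide $p$. The case $k=2$ shows that it depends on the divisors of $p$. It would also be useful to know the price of packs for the mean response time, which is the other time criterion measured in~\cite{aupy}.

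\begin{thebibliography}{99}

\bibitem{aupy}
{\sc Aupy, G., Shantharam, M., Benoit, A., Robert, Y., and Raghavan, P.}
Co-scheduling algorithms for high-throughput workload execution.
arXiv:1304.7793, 2013.

\bibitem{belkhale}
{\sc Belkhale, K.~P., and Banerjee, P.}
An approximate algorithm for the partitionable independent task scheduling problem.
In {\em ICPP} (1990).

\bibitem{coffman}
{\sc Coffman, E.~G., Garey, M.~R., Johnson, D.~S., and Tarjan, R.~E.}
Performance bounds for level-oriented two-dimensional packing algorithms.
{\em SIAM Journal on Computing 9}, 4 (1980), 808--826.

\bibitem{decker}
{\sc Decker, T., L\"ucking, T., and Monien, B.}
A $5/4$-approximation algorithm for scheduling identical malleable tasks.
{\em Theoretical Computer Science 361}, 2--3 (2006), 226--240.

\bibitem{dutot}
{\sc Dutot, P.-F., Mouni\'e, G., and Trystram, D.}
Scheduling parallel tasks: Approximation algorithms.
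In {\em Handbook of Scheduling: Algorithms, Models, and Performance Analysis}. CRC Press, 2004.

\bibitem{edler}
{\sc Edler, B., Jansen, K., and Ohnesorge, F.}
Contiguous monotone moldable job scheduling.
arXiv:2611.32688, 2026.

\bibitem{garey}
{\sc Garey, M.~R., and Graham, R.~L.}
Bounds for multiprocessor scheduling with resource constraints.
{\em SIAM Journal on Computing 4}, 2 (1975), 187--200.

\bibitem{hs}
{\sc Hochbaum, D.~S., and Shmoys, D.~B.}
Using dual approximation algorithms for scheduling problems: Theoretical and practical results.
{\em Journal of the ACM 34}, 1 (1987), 144--162.

\bibitem{land}
{\sc Jansen, K., and Land, F.}
Scheduling monotone moldable jobs in linear time.
In {\em IPDPS} (2018), pp.~172--181.

\bibitem{ohnesorge}
{\sc Jansen, K., and Ohnesorge, F.}
A practical $73/50$ approximation for contiguous monotone moldable job scheduling.
In {\em STACS} (2026). arXiv:2601.02836.

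\bibitem{mrt}
{\sc Mouni\'e, G., Rapine, C., and Trystram, D.}
A $3/2$-approximation algorithm for scheduling independent monotonic malleable tasks.
{\em SIAM Journal on Computing 37}, 2 (2007), 401--412.

\bibitem{sun}
{\sc Sun, H., Elghazi, R., Gainaru, A., Aupy, G., and Raghavan, P.}
Scheduling parallel tasks under multiple resources: List scheduling vs.\ pack scheduling.
In {\em IPDPS} (2018).

\bibitem{shelf}
{\sc Turek, J., Wolf, J.~L., Pattipati, K.~R., and Yu, P.~S.}
Scheduling parallelizable tasks: Putting it all on the shelf.
In {\em SIGMETRICS} (1992).

\bibitem{twy}
{\sc Turek, J., Wolf, J.~L., and Yu, P.~S.}
Approximate algorithms for scheduling parallelizable tasks.
In {\em SPAA} (1992).

\end{thebibliography}

\end{document}
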